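# A Short Proof of the Bounds for Support Vector Machines in the Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert SVM problem asks for a hyperplane that separates two point sets in a convex polytope and is as far from them as possible in the Hilbert metric. Acharya, Gezalyan, Vanecek, Mount, and Arya showed that this problem is of LP-type. For $n$ linearly separable points, they obtained running times of $O(n\log^2 m)$ in an $m$-gon stored as an array, and $O(nm^3)$ in a polytope of fixed dimension with $m$ faces. We give a short proof of their theorem that needs no general-position assumption. As in their work, polynomial systems of constant size are solved at unit cost. The proof expresses the distance from a point to a hyperplane through the ratio of a linear function to a norm. In the plane, it replaces their nested search by a single loop: solve the problem for a few chords through each point, bisect the sectors next to the worst chord, and repeat.

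**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Support vector machines, Hilbert geometry, LP-type problems, quasiconvex programming

## 1 Introduction

A linear support vector machine (SVM) classifies data by a hyperplane that stays as far as possible from the training points. Two finite nonempty sets $A,B\subset\mathbb R^d$ are *linearly separable* if some hyperplane $h$ has $A$ in one of its closed halfspaces and $B$ in the other. The *margin* of $h$ is the smallest distance from a point of $A\cup B$ to $h$, and the *SVM problem* is to find a separating hyperplane of largest margin.

When the data lie inside a convex body $\Omega$, such as the probability simplex, it is natural to measure the margin in the Hilbert metric of $\Omega$. Acharya, Gezalyan, Vanecek, Mount, and Arya [2] introduced this problem. The purpose of this paper is to give a simpler proof of their main theorem. The input conventions and the real-RAM model are specified in Section 2.

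▶ **Theorem 1** ([2]). *Let $A$ and $B$ be linearly separable sets of total size $n$ in the interior of a convex polytope $\Omega\subset\mathbb R^d$, where $d$ is fixed. Their Hilbert SVM problem is of LP-type, and it can be solved*

- *(i) in $O(n\log^2 m)$ time, if $d=2$ and $\Omega$ has $m$ sides;*
- *(ii) in $O(nm^3)$ time, if $d\ge3$ and $\Omega$ has $m$ boundary faces of all dimensions.*

If $\Omega$ is simplicial, as it is under the general-position assumption of [2], our proof of (ii) gives $O(nm^2)$ time.

The proof has two ideas. The first is that the hyperbolic tangent of the distance from $p$ to the hyperplane $w=0$ equals $|w(p)|/\|w\|_p$, for a norm that depends on $p$. The LP-type property then follows from Helly's theorem, and (ii) follows by listing the linear pieces of these norms.

The second idea handles the plane, where there is no time to list the pieces. The algorithm of [2] uses point-to-line distance queries, together with a nested search for the line equidistant from three points. That search requires a study of how the cross-tangents of growing Hilbert balls move. We need neither subroutine. We keep a few chords through each point, solve the problem for these chords, and bisect the sectors beside each point's worst chord. Each round that misses the optimum halves the search range for one of three fixed constraints, so $O(\log m)$ rounds suffice.

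### 1.1 Related Work

The plan of treating points and spokes as constraints of an LP-type problem comes from [2]. We use the same general-purpose LP-type algorithms [7, 8, 15], but none of that paper's lemmas. Acharya, Gezalyan, and Mount [3] later showed that feasibility of a fixed margin is a linear program. This gives an additive $\varepsilon$-approximation in time polynomial in the dimension, the input length, and $\log(1/\varepsilon)$. It does not give the exact bounds of Theorem 1.

Our geometric tools are classical. Viewing the Hilbert metric in a cone goes back to Birkhoff [5]. Our norm is the base norm of the dual cone, and Reeb, Kastoryano, and Wolf [13] relate base norms to the hyperbolic tangent of the Hilbert distance. The sets $p+\tau K_p$ below are Macbeath regions of the cone. The Macbeath regions of $\Omega$ itself are known to approximate Hilbert balls [1]. Lemma 3 is a version of the description of ball vertices by spokes, due to Nielsen and Shao [12] in the plane and to [2] in general.

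Lemma 5 follows the argument of Amenta, Bern, and Eppstein [4] for quasiconvex programs. Charging each round to an element of a fixed optimal basis is Clarkson's idea [8]. Refining an inscribed polygon near its extreme vertex is in the spirit of Dobkin and Kirkpatrick [9]. Reichling [14] obtained a bound of the same form as (i) for finding a point common to several convex polygons. Our contribution is to combine these ideas into the formulation of Section 3 and the loop of Section 4.2.

Section 2 derives the distance formula, Section 3 proves the LP-type property, and Section 4 gives the algorithms. Appendix A, which is independent of the proof of Theorem 1, recovers the companion results of [2] for the Funk distance.

## 2 Mathematical Preliminaries

A polygon is given as an array of its vertices in cyclic order, already in memory. A polytope is given by its faces, each with its vertices, and by its facet inequalities. (For vertices in general position, gift wrapping [6] produces these in $O(m^2)$ time.) As in [2, Section 4.2], we use a real RAM that solves polynomial systems of constant size and degree in constant time.

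Identify $\mathbb R^d$ with the hyperplane $x_{d+1}=1$ of $\mathbb R^{d+1}$. A hyperplane of $\mathbb R^d$ is then the zero set of a linear functional $w$ on $\mathbb R^{d+1}$. Let $C=\{tx: x\in\Omega,\ t\ge0\}$ be the cone over $\Omega$. The central projection $\pi(x)=x/x_{d+1}$ maps $C\setminus\{0\}$ onto $\Omega$.

### 2.1 The Hilbert Distance

A *chord* is the intersection of $\Omega$ with a line through its interior. If $p,q\in\operatorname{int}(\Omega)$ lie on a chord with endpoints $u$ and $v$, their *Hilbert distance* is

$$d^H(p,q)=\frac12\left|\ln\frac{\|q-u\|}{\|q-v\|}-\ln\frac{\|p-u\|}{\|p-v\|}\right|.$$

For $0<\tau<1$, let $D_\tau(p)$ be the closed Hilbert ball about $p$ whose radius $r$ satisfies $\tanh r=\tau$, that is, $e^{2r}=(1+\tau)/(1-\tau)$. Put $D_1(p)=\Omega$.

For $p\in\operatorname{int}(\Omega)$, define

$$K_p=\{z\in\mathbb R^{d+1}: p+z\in C \text{ and } p-z\in C\},\qquad \|w\|_p=\max_{z\in K_p}|w(z)|.$$

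The cone $C$ contains no line and has $p$ in its interior. Hence $K_p$ is a full-dimensional polytope, symmetric about the origin, and $\|\cdot\|_p$ is a norm.

Given a chord $\chi$ through $p$, write $p=x+y$, where $x$ and $y$ are positive multiples of its two endpoints. The *chord vector* $z_\chi=y-x$ lies in $K_p$. It is defined up to sign, and the point $p$ will be clear from context.

### 2.2 On Hilbert Balls

▶ **Lemma 2.** *Let $p\in\operatorname{int}(\Omega)$ and $0<\tau\le1$.*

- *(i) $D_\tau(p)$ is the image of $(p+\tau K_p)\setminus\{0\}$ under $\pi$. In particular, it is a convex polytope with $p$ in its interior. A chord $\chi$ through $p$ meets its boundary at the two points $\pi(p\pm\tau z_\chi)$.*
- *(ii) If the hyperplane $h$ defined by $w$ meets $\operatorname{int}(\Omega)$, then $\tanh d^H(p,h)=|w(p)|/\|w\|_p$.*

**Proof.** The planes spanned by the chords through $p$ cover $\mathbb R^{d+1}$, so it suffices to check (i) in one such plane. Let $\chi$ have endpoints $u,v$, and write $p=x+y$ with $x=\alpha u$ and $y=\beta v$. Give the vector $sx+ty$ the coordinates $(s,t)$. In this plane,

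$$C=[0,\infty)^2,\qquad p=(1,1),\qquad z_\chi=(-1,1),\qquad p+\tau K_p=[1-\tau,1+\tau]^2 .$$

For $s,t>0$, the point $q=\pi(sx+ty)$ satisfies $\|q-u\|/\|q-v\|=t\beta/(s\alpha)$. Thus $d^H(p,q)=\frac12|\ln(t/s)|$. On the square $[1-\tau,1+\tau]^2$, the ratio $t/s$ ranges from $(1-\tau)/(1+\tau)$ to its reciprocal, with the extremes at the corners $p\pm\tau z_\chi$. This proves (i) for $\tau<1$. For $\tau=1$, the square projects onto the whole chord, and these corners project to its endpoints.

For $\tau<1$, part (i) shows that $h$ meets $D_\tau(p)$ exactly when $w$ vanishes somewhere on $p+\tau K_p$. The values of $w$ on this set form the interval with endpoints $w(p)\pm\tau\|w\|_p$. It contains zero exactly when $\tau\ge|w(p)|/\|w\|_p$, which proves (ii). ◀

The maximum defining $\|w\|_p$ is attained at a vertex of $K_p$, so we next identify these vertices. In the plane, a *spoke* of $p$ is a chord through $p$ and a vertex of $\Omega$. Spans below are linear spans in $\mathbb R^{d+1}$.

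▶ **Lemma 3.** *Every vertex $z\ne\pm p$ of $K_p$ is the vector of a chord through $p$ whose endpoints lie in boundary faces $F,F'$ of $\Omega$ with $\operatorname{span}F\cap\operatorname{span}F'=\{0\}$. If $d=2$, this chord is a spoke.*

**Proof.** Let $F$ and $F'$ be the faces of $\Omega$, possibly $\Omega$ itself, whose relative interiors contain $u=\pi(p-z)$ and $v=\pi(p+z)$. If a vector $e\neq0$ lay in both spans, then $z\pm\varepsilon e$ would lie in $K_p$ for small $\varepsilon>0$, and $z$ would not be a vertex. So the spans meet only at the origin. In particular, neither face is $\Omega$, and $u,v$ are distinct boundary points.

The identity $p=\frac12(p-z)+\frac12(p+z)$ now shows that $uv$ is a chord through $p$ with vector $z$. If $d=2$, then $F$ or $F'$ is a vertex, since any two planes through the origin of $\mathbb R^3$ share a line. ◀

## 3 SVMs in the Hilbert Geometry

Put $\sigma_p=1$ for $p\in A$ and $\sigma_p=-1$ for $p\in B$. Call $w$ a *strict separator* if $\sigma_pw(p)>0$ for all $p\in A\cup B$. Linear programming decides in $O(n)$ time whether one exists [11].

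If none exists, every separating hyperplane has margin zero, and the problem is just a linear program. We return a hyperplane containing all the points if there is one, and otherwise we solve $\sigma_pw(p)\ge0$ for all $p$, with $\sum_p\sigma_pw(p)=1$. From now on, assume that a strict separator exists. By Lemma 2(ii), the Hilbert SVM problem is then

$$\underset{w\neq0}{\text{maximize}}\quad\min_{p\in A\cup B}\ \frac{\sigma_p\,w(p)}{\|w\|_p}. \tag{1}$$

### 3.1 Constraints and the Objective Function

We relax (1) by replacing $K_p$ with finite subsets. Let $Z_p\subset K_p$ consist of $p$ and the vectors of the $d$ axis-parallel chords through $p$. This set spans $\mathbb R^{d+1}$, because $p$ and $z_\chi$ span the plane containing $\chi$.

A *constraint* is a pair $c=(p,Z)$, where $p\in A\cup B$ and $Z$ is a finite set with $Z_p\subseteq Z\subset K_p$. It has a norm and a score,

$$\|w\|_c=\max_{z\in Z}|w(z)|,\qquad \mu_c(w)=\frac{\sigma_p\,w(p)}{\|w\|_c}.$$

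Note that $\|w\|_c\le\|w\|_p$, and that $\mu_c\le1$ because $p\in Z$.

Fix $a_0\in A$. We normalize $w$ to lie in the $d$-dimensional affine space $W=\{w:w(a_0)=1\}$, and we always impose the constraint $c_0=(a_0,Z_{a_0})$, which acts as a bounding box. For a finite set $G$ of constraints, define

$$\mu_G(w)=\min_{c\in G\cup\{c_0\}}\mu_c(w),\qquad f(G)=(\tau_G,w_G)=\max_{w\in W}\,\bigl(\mu_G(w),\,w\bigr).$$

Pairs are compared lexicographically, so ties in the score are broken by the coordinates of $w$.

The maximum exists. Indeed, a strict separator scaled into $W$ has some score $\mu_G=\varepsilon>0$. The set $\{w\in W:\mu_G(w)\ge\varepsilon\}$ is closed, and it is bounded because $\|w\|_{c_0}\le1/\varepsilon$ on it. This also shows that $0<\tau_G\le1$.

Call a finite set $S$ of constraints *complete* if, for every $p\in A\cup B$, each vertex of $K_p$ occurs up to sign in some constraint $(p,Z)\in S$. In that case $\mu_S$ equals the objective of (1) at strict separators and is nonpositive elsewhere. Therefore, **if $S$ is complete, then $w_S$ defines an optimal hyperplane, and its margin is $\operatorname{artanh}\tau_S$.**

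### 3.2 The LP-Type Property

▶ **Definition 4** ([15]). *A finite set $S$ with a function $f$ from its subsets to a totally ordered set is of* LP-type *if, whenever $G\subseteq H\subseteq S$ and $c\in S$:*

- *(Monotonicity) $f(G)\ge f(H)$;*
- *(Locality) $f(G)=f(H)=f(G\cup\{c\})$ implies $f(H\cup\{c\})=f(H)$.*

*Its* combinatorial dimension *is the least $\delta$ such that every $G\subseteq S$ has a subset $G'$ of size at most $\delta$ with $f(G')=f(G)$.*

Say that $c$ *violates* $G$ if $\mu_c(w_G)<\tau_G$.

▶ **Lemma 5.** *Every finite set of constraints, with the objective $f$, is of LP-type and has combinatorial dimension at most $d+1$. Moreover, for $G\subseteq H$, we have $f(H)=f(G)$ if and only if no member of $H$ violates $G$.*

**Proof.** Monotonicity holds because $\mu_H\le\mu_G$. Hence $f(H)=f(G)$ exactly when $\mu_H(w_G)=\tau_G$, which is the last assertion. Locality follows, since whether $c$ violates $G$ depends only on $c$ and $f(G)$.

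To bound the dimension, fix $G$. For each $c=(p,Z)\in G\cup\{c_0\}$, let

$$U_c=\{w\in W:(\mu_c(w),w)>(\tau_G,w_G)\}.$$

The function $g(w)=\sigma_pw(p)-\tau_G\|w\|_c$ is concave. We have $w\in U_c$ exactly when $g(w)>0$, or $g(w)=0$ and $w>w_G$. Consider two points of $U_c$. If $g$ is positive at one of them, it is positive strictly between them. Otherwise both exceed $w_G$, so every point between them exceeds $w_G$ and has $g\ge0$. Thus $U_c$ is convex.

By the definition of $f(G)$, the sets $U_c$ have no common point. By Helly's theorem in $W$, some $d+1$ or fewer of them have no common point. The corresponding constraints, with $c_0$ omitted, form a set $G'\subseteq G$ with $f(G')\le f(G)$. Monotonicity gives equality. ◀

Take one constraint per input point $p$, consisting of $Z_p$ and all the vertices of $K_p$. This set is complete. So the Hilbert SVM problem is of LP-type over the ground set $A\cup B$, with combinatorial dimension at most $d+1$. This is the first assertion of Theorem 1.

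## 4 Solving the LP-Type Problem

The algorithms use only the *elementary constraints* $[p,z]=(p,Z_p\cup\{z\})$, where $z\in K_p$. These have constant size.

We rely on the following standard result. Consider an LP-type problem with $N$ constraints and bounded combinatorial dimension, whose objective can be evaluated in constant time on sets of constant size. It can be solved in $O(N)$ expected time [8, 15]. It can be solved in $O(N)$ deterministic time if, in addition, the sets of violators belong to a set system whose restriction to any $k$ constraints can be listed in $k^{O(1)}$ time [7]. (This listing is used to compute $\varepsilon$-nets.)

▶ **Lemma 6.** *For a set $G$ of $N$ elementary constraints, $f(G)$ can be computed in $O(N)$ time.*

**Proof.** The combinatorial dimension is bounded by Lemma 5. Evaluating $f$ on a set of constant size means maximizing $(\tau,w)$ lexicographically, subject to $w(a_0)=1$, $\tau>0$, and constantly many quadratic inequalities $\sigma_pw(p)\pm\tau w(z)\ge0$. This takes constant time.

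A constraint is a violator when one of its inequalities fails. These inequalities are linear in $(w,w')$, where $w'=\tau w$. Letting $(w,w')$ range over $\mathbb R^{2d+2}$ gives a set system as required, since its restriction to $k$ constraints can be read from an arrangement of $O(k)$ hyperplanes. ◀

### 4.1 The Multidimensional Case

**Proof of Theorem 1(ii).** First compute a basis for the span of each boundary face, in $O(m^2)$ total time. Then consider each $p\in A\cup B$ and each pair of boundary faces $F,F'$ whose spans meet only at the origin. The linear system

$$p=x+y,\qquad x\in\operatorname{span}F,\qquad y\in\operatorname{span}F'$$

has constant size and at most one solution. If it has one, test in $O(m)$ time whether $x,y\in C$. If so, then $y-x\in K_p$, and we record the constraint $[p,y-x]$.

This takes $O(nm^3)$ time and produces $O(nm^2)$ elementary constraints. They form a complete set by Lemma 3 and because $p\in Z_p$. Lemma 6 finishes the proof. ◀

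If $\Omega$ is simplicial, take the vertices of each face as its basis, and test instead whether the coefficients of $x$ and $y$ are nonnegative. This test takes constant time and retains all the vectors of Lemma 3. The total time becomes $O(nm^2)$.

### 4.2 The Planar Case

For each $p\in A\cup B$ we maintain a set $X_p$ of chords through $p$, initially the horizontal and the vertical one. Their lines divide the plane into open wedges with apex $p$, called the *sectors* of $p$. Each chord of $X_p$ borders four sectors. Given $\tau$, the *tips* of a chord $\chi$ through $p$ are the points $\pi(p\pm\tau z_\chi)$ where it meets $\partial D_\tau(p)$.

**Algorithm.** Perform $3\lfloor\log_2m\rfloor+4$ rounds of the following two steps, and return the last pair $(\tau,w)$.

1. Compute $(\tau,w)=f(G)$, where $G=\{[p,z_\chi]:p\in A\cup B,\ \chi\in X_p\}$.
2. For each $p$, find a tip minimizing $\sigma_pw$ among the tips of the chords in $X_p$. Consider the four sectors bordering the chord of this tip. For each one that contains vertices of $\Omega$, add to $X_p$ the spoke through the median of those vertices in angular order.

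The next lemma explains why only these four sectors need attention.

▶ **Lemma 7.** *Let $q_0$ be the tip chosen for $p$ in Step 2, and let $g=\sigma_pw$. Every point $q\in\partial D_\tau(p)$ with $g(q)<g(q_0)$ lies in one of the two sectors bordering $q_0$, taken before the new spokes are added.*

**Proof.** If such a $q$ exists, then $g$ is a nonconstant affine function on the plane. Since $p$ is interior to the convex hull of its current tips, $g(p)>g(q_0)>g(q)$. The line $g=g(q_0)$ therefore passes through the interior of the convex set $D_\tau(p)$. So the part of $\partial D_\tau(p)$ where $g<g(q_0)$ is an open arc with $q_0$ as an endpoint. This arc contains $q$. It contains no current tip, by the choice of $q_0$, so it lies in a single sector bordering $q_0$. ◀

**Proof of Theorem 1(i).** Each round adds at most four chords to each $X_p$, so $|X_p|=O(\log m)$ throughout. By Lemma 6, Step 1 takes $O(n\log m)$ time. The vertex array of $\Omega$ is in angular order about every interior point. Hence the vertices in a sector form a cyclic interval of the array, and binary search finds this interval, or the endpoints of a given chord, in $O(\log m)$ time. So the initialization and Step 2 also take $O(n\log m)$ time, and the total is $O(n\log^2m)$.

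For correctness, let $S$ consist of all constraints $[p,z_\chi]$ where $\chi$ is a spoke of $p$ or an axis-parallel chord through $p$. By Lemma 3, $S$ is complete. The set $G$ grows within $S$, so once $f(G)=f(S)$, this remains true. It therefore suffices to show that at most $3(\lfloor\log_2m\rfloor+1)$ rounds are *bad*, meaning that $f(G)\neq f(S)$.

By Lemma 5, fix $S'\subseteq S$ with $|S'|\le3$ and $f(S')=f(S)$. Each member of $S'$ that is not in the initial $G$ comes from a point $p$ and a spoke through some vertex $v$ of $\Omega$. Fix this pair $(p,v)$. Define the member's *weight* to be the number of vertices of $\Omega$ in the sector of $p$ containing $v$, or zero once the spoke belongs to $X_p$. Weights are at most $m$ and never increase.

In a bad round, $f(G\cup S')=f(S)\neq f(G)$. By Lemma 5, some $[p,z_\chi]\in S'\setminus G$ violates $G$. Let $v$ be its vertex. Its weight is positive, since $\chi\notin X_p$. No member of $G$ violates $G$, so

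$$\sigma_pw(p)\ge\tau|w(z)|$$

holds for every $z\in Z_p$ and for the vector of every chord in $X_p$. It must therefore fail for $z=z_\chi$. In other words, $\sigma_pw$ is nonnegative at all current tips of $p$, but negative at a tip $q$ of $\chi$.

By Lemma 7, $q$ lies in a sector bordering the chosen tip. Since $p$, $q$, and $v$ are collinear, $v$ lies in that sector or in the opposite one. In either case, Step 2 splits the sector containing $v$ at its median vertex. The weight drops from $k\ge1$ to at most $\lfloor k/2\rfloor$.

This can happen at most $\lfloor\log_2m\rfloor+1$ times for each of the at most three members of $S'$. The bound on bad rounds follows, and the algorithm returns $f(S)$. ◀

## 5 Conclusions

Theorem 1 follows from a distance formula, Helly's theorem, and a halving argument, together with the standard linear-time algorithms for LP-type problems. The planar algorithm never constructs a Hilbert ball or computes the distance from a point to a line, and it does not preprocess the polygon.

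It does solve each round from scratch, although only $O(n)$ constraints are new. We do not know whether reusing earlier rounds can reduce its running time to $O(n\log m)$.

## A The Funk SVM Problem

The *Funk distance* from $p$ to $q$ is $\ln(\|p-v\|/\|q-v\|)$, where $v$ is the point at which the ray from $p$ through $q$ leaves $\Omega$. The Funk margin is measured from the input points to the hyperplane. The following implies Theorem 2 of [2], whose bounds are $O(n\log m)$ in the plane and $O(nm_0)$ in fixed dimension.

▶ **Theorem 8.** *For $n$ linearly separable points in the interior of a convex polytope of fixed dimension with $m_0$ vertices, the Funk SVM problem is a linear program of fixed dimension, and hence of LP-type. It can be solved in $O(n+m_0)$ time. For an $m$-gon stored as an array, it can also be solved in $O(n\log m)$ time.*

**Proof.** As in Section 3, we may assume that a strict separator exists. For $u\in\mathbb R^d$, put

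$$\operatorname{gap}(u)=\min_{a\in A}\langle u,a\rangle-\max_{b\in B}\langle u,b\rangle,\qquad \operatorname{width}(u)=\max_{x\in\Omega}\langle u,x\rangle+\max_{x\in\Omega}\langle -u,x\rangle .$$

By definition, the Funk ball of radius $r$ about $p$ is $e^{-r}p+(1-e^{-r})\Omega$. A hyperplane with normal $u$ can have the balls about $A$ on its nonnegative side and those about $B$ on its nonpositive side exactly when

$$\operatorname{gap}(u)\ge(e^r-1)\operatorname{width}(u).$$

So we must maximize $\operatorname{gap}(u)/\operatorname{width}(u)$. The optimal hyperplane is then the one with normal $u$ that touches both families of balls. By homogeneity, this is the linear program of maximizing $\alpha-\beta$ subject to

$$\langle u,a\rangle\ge\alpha,\qquad\langle u,b\rangle\le\beta,\qquad\gamma\le\langle u,v\rangle\le\gamma+1$$

for all $a\in A$, $b\in B$, and vertices $v$ of $\Omega$. It has $d+3$ variables and takes $O(n+m_0)$ time [11]. This also gives the planar bound when $m\le n$.

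Now let $d=2$ and $m>n$. Compute the Minkowski sum $P=\operatorname{conv}(A)+\operatorname{conv}(-B)$ in $O(n\log n)$ time. Since $\operatorname{gap}(u)=\min_{q\in P}\langle u,q\rangle$, the set $\{u:\operatorname{gap}(u)=1\}$ consists of $O(n)$ closed intervals, possibly unbounded. There is at most one for each vertex $q$ of $P$. It lies on the line $\langle u,q\rangle=1$ and is determined by the neighbors of $q$. It suffices to minimize the width on each such line in $O(\log m)$ time. By convexity, the nearest point of the interval is then optimal on that interval.

Along a line $u_0+te$, the two terms of the width are convex piecewise-linear functions $F_1(t)$ and $F_2(t)$, whose sum tends to infinity in both directions. Their pieces correspond, in order, to the vertices of the two boundary chains of $\Omega$ between its extremes in the directions $\pm e$. After a binary search for these extremes, any breakpoint or slope is available in constant time.

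We find the largest minimizer $t^*$ of $F_1+F_2$ by a standard simultaneous binary search (compare [10]). Let $t_1$ and $t_2$ be the median remaining breakpoints of $F_1$ and $F_2$, and assume by symmetry that $t_1\le t_2$. Let $s=F_1'(t_1)+F_2'(t_2)$, using right-hand slopes.

- If $s\le0$, then $F_1+F_2$ is nonincreasing up to $t_1$. So $t^*\ge t_1$, and we discard the breakpoints of $F_1$ that are at most $t_1$.
- If $s>0$, then $F_1+F_2$ is strictly increasing from $t_2$ on. So $t^*\le t_2$, and we discard the breakpoints of $F_2$ that are at least $t_2$.

After $O(\log m)$ steps, one function has no breakpoints left, so it is linear on an interval known to contain $t^*$. An ordinary binary search on the other function then finds $t^*$. ◀
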